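# A Short Proof of the One-Shot Capacity Formula for Discrete Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shannon's capacity measures what a channel can carry when it is used arbitrarily often. For a single use with maximum error probability at most $\epsilon<1$, Costa, Langberg and Barros showed that the capacity is the logarithm of the independence number of a graph built from the channel. How much argument does this formula need? We derive it in a few lines, for every discrete channel and every $\epsilon\in[0,1]$, by solving one system of inclusions for each of its two unknowns. For finite channels, the same argument gives a corrected form of their average-error formula. We also extend their NP-hardness result to every fixed $\epsilon\in[0,1)$.

## I. Introduction

Both Shannon's capacity [1] and his zero-error capacity [2] allow the block length to grow without bound. When only one transmission is available, the relevant quantity is the *one-shot capacity*: the logarithm of the largest number of messages that can be sent within a prescribed error probability $\epsilon$. For $\epsilon=0$, this number is the independence number of the confusion graph [2]. For $\epsilon>0$, Renner, Wolf and Wullschleger [3] bounded the capacity in terms of smooth entropies.

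An exact combinatorial answer is due to Costa, Langberg and Barros [4]. They introduced a graph $G_\epsilon$ whose nodes pair an input with a set of outputs. Their main theorem states that the capacity under maximum error is $\log\alpha(G_\epsilon)$ for $\epsilon\in[0,1)$. Their proof, the only one we know of, consists of two lemmas. The first constructs a decoder from a maximum independent set and analyzes its errors. The second constructs an independent set from an optimal decoder. They also treat average error, which Barman and Fawzi [5] later studied through submodular maximization.

The theorem lies close to the definitions, and the ideas behind it are classical. Describing a code by disjoint decoding sets goes back at least to Feinstein [6] and Wolfowitz [7], and the passage between decoders and decoding regions is textbook material [8]. We claim neither of these ideas. Our proof differs from that of [4] in treating the decoder and the sets as simultaneous unknowns, tied by an inclusion instead of an equality. The direct and converse parts then become one statement, and there is no constructed decoder to analyze.

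This note contains three results.

- *A Short Proof:* We prove the main theorem of [4] directly from the definitions, with no lemmas, for all discrete channels and all $\epsilon\in[0,1]$.
- *Complexity:* Computing the maximum-error capacity of a finite channel is NP-hard for each fixed $\epsilon\in[0,1)$. The range in [4] is $\epsilon<1/3$.
- *Average Error:* The average-error formula of [4] fails as printed. We enlarge its graph and prove the resulting formula for finite channels by the same short argument.

Section II fixes the definitions, and Section III gives the complete proof of the main theorem. Sections IV and V, which that proof does not use, deal with complexity and average error. Section VI closes the paper.

## II. Problem Statement

We work in the model of [4], beginning with the channel.

**Definition 1.** A *discrete channel* has nonempty finite or countable alphabets $\mathcal X$ and $\mathcal Y$, and transition probabilities $\mathcal P(Y=y\mid X=x)$. For $D\subseteq\mathcal Y$, we write $W(D|x)=\mathcal P(Y\in D\mid X=x)$.

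To use it once, the two parties agree on a set of inputs and on a rule for guessing which was sent.

**Definition 2.** A *one-shot scheme* is a pair $(S,\gamma)$, where the *codebook* $S\subseteq\mathcal X$ is nonempty and the *decoder* $\gamma$ is a function from $\mathcal Y$ to $S$.

The codeword $x$ is decoded correctly with probability $W(\gamma^{-1}(x)|x)$. We may constrain this probability for every codeword or only on average.

**Definition 3.** Let $\epsilon\in[0,1]$. A scheme $(S,\gamma)$ is *maximum-$\epsilon$-admissible* if
$$W(\gamma^{-1}(x)|x)\ge 1-\epsilon\quad\text{for all }x\in S.$$
For finite $S$, it is *average-$\epsilon$-admissible* if the mean of these probabilities over $S$ is at least $1-\epsilon$.

**Definition 4.** The *one-shot capacities* $C_\epsilon$ and $\bar C_\epsilon$ are the largest values of $\log|S|$ over maximum- and average-$\epsilon$-admissible schemes, respectively.

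Logarithms are binary. For infinite alphabets, a largest value is understood as a supremum, possibly $\infty$.

## III. The Case of Maximum Error Probability

We first recall the graph of [4]. It is built from the sets of outputs that are likely under a given input.

**Definition 5.** For $x\in\mathcal X$, put
$$D_\epsilon(x)=\{D\subseteq\mathcal Y: W(D|x)\ge 1-\epsilon\}.$$

**Definition 6.** The *maximum-one-shot graph* $G_\epsilon$ has a node $(x,D)$ for every $x\in\mathcal X$ and $D\in D_\epsilon(x)$. Distinct nodes $(x,D)$ and $(x',D')$ are adjacent exactly when $x=x'$ or $D\cap D'\ne\emptyset$. A set of pairwise nonadjacent nodes is *independent*, and $\alpha(G_\epsilon)$ is the largest size of such a set.

The graph is nonempty, since every $(x,\mathcal Y)$ is a node. The following is Theorem 1 of [4], with the endpoint $\epsilon=1$ included.

**Theorem 1.** *For every discrete channel and every $\epsilon\in[0,1]$,*
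$$C_\epsilon=\log\alpha(G_\epsilon).$$

*Proof.* Fix a nonempty $S\subseteq\mathcal X$ and consider the system
$$D_x\subseteq\gamma^{-1}(x)\quad\text{for all }x\in S,\tag{1}$$
in the unknowns $\gamma:\mathcal Y\to S$ and $D_x\in D_\epsilon(x)$.

*Given $\gamma$, it can be solved for the sets if and only if $(S,\gamma)$ is maximum-$\epsilon$-admissible.* Indeed, an event contains an event of probability at least $1-\epsilon$ exactly when its own probability is at least $1-\epsilon$.

*Given the sets, it can be solved for $\gamma$ if and only if $\{(x,D_x):x\in S\}$ is independent.* Indeed, (1) prescribes the value $x$ on $D_x$ and leaves $\gamma$ free elsewhere, and these prescriptions are consistent exactly when the sets are pairwise disjoint.

Hence the admissible codebooks are exactly the input sets of the nonempty independent sets. No input occurs twice in an independent set, so the sizes agree. ∎

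*Remark.* It matters that (1) is an inclusion, because a maximum independent set need not consist of the preimages of a decoder. Take one input $x$, two equally likely outputs $0$ and $1$, and $\epsilon=1/2$. Then $\{(x,\{0\})\}$ is a maximum independent set, while the only decoder has $\gamma^{-1}(x)=\{0,1\}$. The proof of Lemma 2 in [4] sends uncovered outputs to a default codeword and then identifies every preimage with a set of the independent set. That step needs a small repair at the default codeword. With (1), no codeword is exceptional and the preimages never have to be computed.

## IV. Complexity of Computing the One-Shot Capacity

Theorem 2 of [4] establishes NP-hardness for $\epsilon<1/3$, using a channel that maps a vertex of a cubic graph to a random incident edge. We use the same idea, and add an erasure symbol that consumes the excess error allowance.

**Theorem 2.** *Fix $\epsilon\in[0,1)$. Given a finite channel with rational transition probabilities and a positive integer $k$, it is NP-hard to decide whether $C_\epsilon\ge\log k$.*

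*Proof.* Vertex cover, and hence independent set, is NP-hard on graphs $H=(V,E)$ of maximum degree at most three [9]. We may assume that $H$ has no isolated vertices. Let $E_v$ be the set of edges at $v$. Fix a rational $\delta\in[0,\epsilon]$ such that
$$\delta+(1-\delta)/3>\epsilon.$$
Such a $\delta$ exists because this strict inequality holds at $\delta=\epsilon$.

Take $\mathcal X=V\cup\{*\}$ and $\mathcal Y=E\cup\{*\}$. The input $*$ always produces $*$. An input $v\in V$ produces $*$ with probability $\delta$, and otherwise a uniformly random edge of $E_v$. This channel is constructed in polynomial time. By Theorem 1, it suffices to show that $\alpha(G_\epsilon)=\alpha(H)+1$.

If $I$ is independent in $H$, then the nodes $(v,E_v)$ for $v\in I$, together with $(*,\{*\})$, are independent in $G_\epsilon$.

Conversely, in an independent set of $G_\epsilon$, at most one node has $*$ in its output set. Every other node $(x,D)$ has $x\in V$, because $\epsilon<1$. It also has $E_x\subseteq D$, because omitting both $*$ and an edge of $E_x$ loses probability at least $\delta+(1-\delta)/3>\epsilon$. The inputs of these other nodes are therefore distinct vertices, no two of which share an edge. There are at most $\alpha(H)$ of them. ∎

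## V. The Case of Average Error Probability

In this section the alphabets are finite, and we write $e(x,D)=1-W(D|x)$. The edge weights and the notion of sparsity below come from [4].

**Definition 7.** The weighted graph $\bar G$ has a node $(x,D)$ for every $x\in\mathcal X$ and $D\subseteq\mathcal Y$. The edge between distinct nodes $(x,D)$ and $(x',D')$ has infinite weight if $x=x'$ or $D\cap D'\ne\emptyset$. Otherwise it has weight $e(x,D)+e(x',D')$. The nodes with $W(D|x)>0$ induce the subgraph $\bar G^+$.

**Definition 8.** A set of $m$ nodes is *$\epsilon$-sparse* if the edges within it have total weight at most $\epsilon m(m-1)$. We write $\alpha_\epsilon(G)$ for the largest size of an $\epsilon$-sparse set in $G$.

Theorem 3 of [4] asserts that $\bar C_\epsilon=\log\alpha_\epsilon(\bar G^+)$ for all $\epsilon\in[0,1]$. However, an optimal scheme for average error may contain a codeword that is never decoded correctly, and $\bar G^+$ has no node to represent it.

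**Example 1.** Let $n\ge2$, $\mathcal X=\{1,\dots,n\}$, $\mathcal Y=\{1,\dots,n-1\}$ and $Y=\min(X,n-1)$. The codebook $\mathcal X$ with decoder $\gamma(y)=y$ has average error $1/n$, so $\bar C_\epsilon=\log n$ for $\epsilon\ge1/n$. The output sets of a sparse set in $\bar G^+$ are nonempty and pairwise disjoint, so $\alpha_\epsilon(\bar G^+)\le n-1$.

Restoring the missing nodes repairs the formula.

**Theorem 3.** *For every finite channel and every $\epsilon\in[0,1]$,*
$$\bar C_\epsilon=\log\alpha_\epsilon(\bar G).$$
*If $\epsilon<1/|\mathcal X|$, the same formula holds with $\bar G^+$ in place of $\bar G$.*

*Proof.* A one-word codebook is admissible and a single node $(x,\mathcal Y)$ is sparse in both graphs, so only sizes $m\ge2$ need to be compared. Fix $S$ of size $m$. Consider (1) again, with the sets $D_x\subseteq\mathcal Y$ now subject only to
$$\sum_{x\in S}e(x,D_x)\le\epsilon m.\tag{2}$$
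Given $\gamma$, the system is solvable if and only if $(S,\gamma)$ is average-$\epsilon$-admissible, since $D_x=\gamma^{-1}(x)$ minimizes each term. Given the sets, it is solvable if and only if they are pairwise disjoint, as before.

A set of $m$ nodes has finite weight exactly when its inputs are distinct and its output sets are pairwise disjoint. Its weight is then $(m-1)\sum_x e(x,D_x)$, so it is $\epsilon$-sparse exactly when (2) holds. Thus admissible codebooks and nonempty sparse sets have the same possible sizes.

Finally, if $\epsilon<1/|\mathcal X|$, then (2) forces every $e(x,D_x)<1$, so all the nodes involved lie in $\bar G^+$. ∎

Example 1 shows that the threshold $1/|\mathcal X|$ cannot be raised.

## VI. Conclusions

The formula of Costa, Langberg and Barros follows from the single system $D_x\subseteq\gamma^{-1}(x)$. Eliminating the sets leaves an admissible scheme, and eliminating the decoder leaves an independent set. For finite channels, the same system gives the average-error capacity once decoding sets of probability zero are allowed. Although the maximum-error formula is easy to prove, the capacity it describes is NP-hard to compute for every fixed $\epsilon\in[0,1)$.
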